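\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]

\renewcommand{\d}{\mathrm{d}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{On low-dimensional marginals and limit theorems for stationary processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study whether the limit theorems of a Gaussian subordinated model $z_t=F^{-1}(\Phi(X_t))$ carry over to a strictly stationary series with the same $m$-dimensional marginals at all lags. Here $F$ is non-degenerate with finite variance. For autocovariances asymptotic to $ck^{2H-2}$, the answer changes exactly at $H=3/4$. If $1/2<H<3/4$, then for every model and every $m$ there is a mixing series with the same $m$-dimensional marginals whose sample mean is not asymptotically normal. The same holds under short memory if the spectral density of $X$ is positive at the origin. If $3/4\le H<1$, then for every $F$ there is a model that is the only strictly stationary process with its four-dimensional marginals. For such $H$ and continuous $F$, there is also a model with a positive spectral density whose four-dimensional marginals force the central limit theorem. Our main tool is a fourth moment theorem: any autocovariance whose spectral density is continuous outside a finite set can be changed by $o(k^{-1/2})$ so that every strictly stationary process with the new autocovariance and vanishing fourth cumulants is Gaussian.
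\end{abstract}

{\small
\medskip

\noindent
\textbf{AMS 2020 Mathematics Subject Classification:} 60G10, 60F05, 60G15, 62M10

\medskip

\noindent
\textbf{Keywords:} Gaussian subordinated processes, long-range dependence, central limit theorem, fourth moment theorem, tuplewise independence
}

\section{Introduction}
A time series model is usually fitted and checked through a few low-order characteristics, such as the marginal distribution, the autocovariances and sometimes higher-order spectra. Confidence intervals are then taken from the limit theorems of the model. The proofs of these theorems, however, use the whole law of the process. It is therefore important to know when agreement in low-order characteristics is enough to pass a limit theorem from the model to the series being modeled.

The question is particularly natural for Gaussian subordinated processes $f(X_t)$. Their limit theory is well developed \cite{breuer-major,dob-maj,taqqu}, and they are widely used to reproduce a given marginal distribution and autocovariance \cite{jia,papalexiou}. Viitasaari and Ilmonen \cite{vi} proposed to model a general weakly stationary series with marginal distribution $F$ by $F^{-1}(\Phi(X_t))$. They showed that this model can reproduce the asymptotics of a long-memory autocovariance and that it has Hermite rank one, and they derived limit theorems within the model. This leaves open what these theorems say about the original series, even if the model is matched to it much more closely.

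For the independent model the answer is known to be negative. Janson \cite{janson} gave stationary pairwise independent sequences for which the central limit theorem fails. Bradley and Pruss \cite{bradley-pruss} constructed, for every $m$, a stationary ergodic counterexample in which any $m$ variables are independent. For $m=5$, Bradley \cite{bradley} gave one that is a causal function of an independent sequence.

There are also results in the opposite direction. By the fourth moment theorem of Nualart and Peccati \cite{nua-pec}, four moments decide asymptotic normality, provided that the variables are known to lie in a fixed Wiener chaos. By the theorem of Foia\c{s} and Str\u{a}til\u{a} \cite{foias}, extended by Parreau \cite{parreau}, certain spectral measures force every ergodic process to be Gaussian. These measures live, up to symmetry, on rationally independent sets, which rules out any power decay of the autocovariance.

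In this article, we determine for which memory parameters marginals of bounded dimension can imply the central limit theorem. We call a strictly stationary process an $m$-twin of the model $F^{-1}(\Phi(X_t))$ if the two have the same joint law at any $m$ times. Let $F$ be non-degenerate with finite variance, and consider autocovariances asymptotic to $ck^{2H-2}$. We show that if $\frac12<H<\frac34$, then \emph{every} model has, for \emph{every} $m$, a mixing $m$-twin whose sample mean is not asymptotically normal along any subsequence (Theorem \ref{thm:negative}). The same holds under short memory when $\sum_k r_X(k)>0$, which includes the independent case. If $\frac34\le H<1$, we show that for every $F$ there is a model whose $4$-twins all have the law of the model (Theorem \ref{thm:law}). No ergodicity or mixing is assumed of the twins. The latent process of this model has singular spectrum. For the central limit theorem alone this can be avoided: if $F$ is continuous, the spectral density can be bounded away from zero and smooth outside the origin (Theorem \ref{thm:clt}). Both results come from a fourth moment theorem for suitably chosen autocovariances (Theorem \ref{thm:fourth}).

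The negative result uses a random matrix that looks Gaussian in all singular directions. It is obtained by the classical device of perturbing a Gaussian characteristic function by a term that vanishes in prescribed directions, see e.g.\ \cite{hamedani}. The positive results use a normal approximation for trigonometric sums with random frequencies. Unlike the Salem--Zygmund theorem \cite{angst-poly,salem-zygmund}, it has to be uniform in the coefficients, as are the norm estimates of Bourgain \cite{bourgain}. To reach $H=\frac34$ we spread the spectrum over many scales, as in constructions of Iva\v{s}ev-Musatov type \cite{korner}. We then combine Lindeberg's method with an entropy inequality across the scales, in the spirit of Tao's entropy decrement argument \cite{tao}.

Section \ref{sec:prel} contains definitions and standard facts. The twins that violate the central limit theorem are constructed in Section \ref{sec:negative}, and the positive results are proved in Section \ref{sec:positive}. Section \ref{sec:disc} discusses their meaning and their limits.

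\section{Preliminaries}
\label{sec:prel}
All processes are real and indexed by $\Z$. We write $r_Y$ for the autocovariance of $Y$ and $\overline Y_T=T^{-1}\sum_{t=1}^TY_t$. Throughout, $F$ is a non-degenerate distribution function with mean $\mu$ and finite variance, $F^{-1}$ is its quantile function, $\Phi$ is the standard normal distribution function, and $f=F^{-1}\circ\Phi$.

\begin{dfn}
A \emph{model} with marginal $F$ is a process $z_t=f(X_t)$, where $X$ is a standardised stationary Gaussian process with $r_X(k)\to0$.
\begin{enumerate}
\item The model is \emph{short-range dependent} if $\sum_k|r_z(k)|<\infty$. In this case we put $H=\frac12$.
\item It is \emph{long-range dependent} with parameter $H\in(\frac12,1)$ if $k^{2-2H}r_z(k)$ has a positive finite limit as $k\to\infty$.
\end{enumerate}
\end{dfn}

\begin{dfn}
An \emph{$m$-twin} of $z$ is a strictly stationary process $z'$ such that $(z'_{t_1},\dots,z'_{t_m})$ and $(z_{t_1},\dots,z_{t_m})$ have the same law for all $t_1,\dots,t_m\in\Z$.
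\end{dfn}

A \emph{Bernoulli shift} is a process of the form $G((\xi_{t+j})_{j\in\Z})$, where $G$ is measurable and the $\xi_j$ are independent and identically distributed. It is strictly stationary and mixing in the sense of ergodic theory. This is the sense in which we use the word mixing.

Let $f=\sum_q\alpha_qH_q$ be the Hermite expansion of $f$. Then $r_z=\sum_{q\ge1}q!\alpha_q^2r_X^q$, and $\alpha_1>0$ by \cite[Proposition 4.1]{vi}. Hence $r_z=\alpha_1^2r_X+O(r_X^2)$, so $z$ and $X$ have the same type of dependence and the same $H$. In both cases $T^{1-H}(\overline z_T-\mu)$ has a normal limit \cite{breuer-major,taqqu}. If the model is long-range dependent and $X'$ is a $2$-twin of $X$, then
\begin{equation}
\label{eq:reduction}
\Var\sum_{t=1}^T\left[f(X'_t)-\alpha_1X'_t\right]\le CT\sum_{|k|<T}r_X(k)^2=o(T^{2H}).
\end{equation}

Let $\T=\R/\Z$ and $e(x)=e^{2\pi ix}$. For $\lambda\in\T$, $|\lambda|$ is the distance to $0$. A spectral measure is a finite symmetric measure $\sigma$ on $\T$, and its autocovariance is $\hat\sigma(k)=\int e(k\lambda)\,\sigma(\d\lambda)$. We identify a density with the measure that it defines. For $H\in(\frac12,1)$, the fractionally integrated density
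\begin{equation}
\label{eq:farima}
s_H(\lambda)=|2\sin\pi\lambda|^{1-2H}
\end{equation}
satisfies $k^{2-2H}\hat s_H(k)\to c_H>0$, see \cite[Section 13.2]{bro-dav}. For a signed measure $\nu$ we put
$$
\|\nu\|_*=\sup_k(1+|k|)^{1/2}|\hat\nu(k)|.
$$
If $g$ is smooth, then $\|g\nu\|_*\le C_g\|\nu\|_*$ with $C_g=\sum_k(1+|k|)^{1/2}|\hat g(k)|$.

We write $\Ent$ for Shannon entropy and $I$ for mutual information \cite{cover}. Suppose that the event $\{(\xi,\zeta)\in R\}$ would have probability at most $\delta<1$ if $\xi$ and $\zeta$ were independent. The data processing inequality for relative entropy, applied to the indicator of this event, gives
\begin{equation}
\label{eq:fano}
\Prob((\xi,\zeta)\in R)\,\log(1/\delta)\le I(\xi;\zeta)+\log2.
\end{equation}

Finally, we recall the equality case of the Hoeffding--Fr\'echet bound.

\begin{lma}
\label{lma:frechet}
Let $\xi,\xi'$ be standard normal and let $g$ be bounded and non-decreasing. If $y$ has the law of $g(\xi)$ and $\E[y\xi']=\E[g(\xi)\xi]$, then $y=g(\xi')$ almost surely.
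\end{lma}
\begin{proof}
The joint distribution function of $(g(\xi),\xi)$ is the minimum of the two marginal ones, so it dominates that of $(y,\xi')$. By Hoeffding's covariance formula, the integral of the difference is $\E[g(\xi)\xi]-\E[y\xi']=0$. Thus the two pairs have the same law.
\end{proof}

\section{Twins without a central limit theorem}
\label{sec:negative}
In this section we fix $m\ge4$, which is no loss of generality. Constants may depend on $m$ and on the model. Real $2m\times2m$ matrices carry the Frobenius inner product and norm.

\begin{lma}
\label{lma:matrix}
There are $\epsilon>0$ and a random $2m\times2m$ matrix $G$ such that
$$
\E e^{i\langle M,G\rangle}=e^{-|M|^2/2}\left(1+\epsilon\det(M)^2e^{|M|^2/4}\right)\quad\text{for all }M.
$$
The entries of $G$ are centred and orthonormal, and its law is invariant under orthogonal conjugation.
\end{lma}
\begin{proof}
The function $\det(M)^2e^{-|M|^2/4}$ is the Fourier transform of $p(x)e^{-|x|^2}$ for a real polynomial $p$. The latter function has integral zero, and its modulus is at most a multiple of the standard Gaussian density. Adding $\epsilon$ times this function to the Gaussian density therefore gives a probability density for small $\epsilon$. The remaining claims can be read from the characteristic function.
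\end{proof}

Define the unit vectors
$$
b(x)=m^{-1/2}(\cos2\pi lx,\ \sin2\pi lx)_{l=1}^m\in\R^{2m}.
$$
Then $\langle b(x),b(y)\rangle^2=\sum_{|l|\le2m}p_l\,e(l(x-y))$ for a symmetric probability vector $(p_l)$. For an integer $N\ge2$, mark each integer independently with probability $1/N$. A \emph{block} is an interval $[j,j')$ of integers between two consecutive marks.

\begin{lma}
\label{lma:block}
Let $\theta\in\R$, let $\varphi\in L^2(\T)$ be real and even, and put $a(t)=\int\varphi(\lambda)e(t\lambda)\,\d\lambda$. There is a centred Bernoulli shift $V$ with spectral density $\sum_lp_l\,\varphi(\lambda-l\theta)^2$ such that every finite linear combination $\xi=\sum_tu_tV_t$ satisfies
\begin{equation}
\label{eq:product}
\E e^{i\xi}=e^{-\Var(\xi)/2}\ \E\prod_J\left(1+\epsilon\det(M_J)^2e^{|M_J|^2/4}\right).
\end{equation}
Here $J$ runs over the blocks and
$$
M_J=|J|^{-1/2}\sum_tu_t\sum_{j\in J}a(t-j)\,b(t\theta)b(t\theta)^{\top}.
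$$
In particular, all $m$-dimensional marginals of $V$ are Gaussian.
\end{lma}
\begin{proof}
Take matrices $\Gamma_j$ with independent standard normal entries and copies $G_j$ of $G$, all independent of each other and of the marks. For $j$ in a block $J$, set
$$
W_j=\Gamma_j-\frac1{|J|}\sum_{l\in J}\Gamma_l+|J|^{-1/2}G_{\min J}.
$$
Given the marks, the entries of all the $W_j$ are orthonormal. Thus
$$
V_t=\sum_ja(t-j)\,b(t\theta)^{\top}W_j\,b(t\theta)
$$
converges in $L^2$. Its autocovariance is $\langle b(k\theta),b(0)\rangle^2\sum_ja(j)a(j+k)$, which gives the stated density.

We have $b(t\theta)=R^tb(0)$ for an orthogonal matrix $R$. The matrices $R^{-j}\Gamma_jR^j$ and $R^{-j}G_jR^j$, together with the marks, form an independent and identically distributed sequence. Expressed through this sequence, the formula for $V_t$ involves only differences of time indices. Hence $V$ is a Bernoulli shift.

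Write $\xi=\sum_j\langle A_j,W_j\rangle$, where $A_j=\sum_tu_ta(t-j)b(t\theta)b(t\theta)^\top$. Given the marks, the blocks contribute independently. The contribution of $J$ is $\langle M_J,G_{\min J}\rangle$ plus an independent normal variable with variance $\sum_{j\in J}|A_j|^2-|M_J|^2$. Since $\sum_j|A_j|^2=\Var\xi$, Lemma \ref{lma:matrix} gives \eqref{eq:product}. If at most $m$ of the $u_t$ are non-zero, then every $M_J$ has rank at most $m$, and the product equals one.
\end{proof}

We shall insert one such process in each dyadic frequency band near the origin. There is room for this under any of the following conditions on the model.
\begin{enumerate}
\item[(A)] It is short-range dependent and $\sum_{k\in\Z}r_X(k)>0$.
\item[(B)] It is long-range dependent with $H<\frac34$.
\item[(C)] It is long-range dependent, and $X$ has a spectral density that is at least $c|\lambda|^{1-2H}$ near the origin for some $c>0$.
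\end{enumerate}

\begin{lma}
\label{lma:room}
Under (A), (B) or (C), the process $X$ has a spectral density $s$, and there is $c_0>0$ such that the set $\{\lambda\in[1/N,2/N]:s(\lambda)<c_0N^{2H-1}\}$ has measure $o(1/N)$ as $N\to\infty$.
\end{lma}
\begin{proof}
Under (A), $s$ is continuous and $s(0)>0$. Under (C) there is nothing to prove. Under (B) we have $r_X\in\ell^2$, so $s\in L^2$ exists. Choose $c>0$ so that $d(k)=r_X(k)-c\hat s_H(k)=o(|k|^{2H-2})$. Then
$$
s(\lambda)-cs_H(\lambda)=\sum_{|k|\le N}d(k)e(-k\lambda)+\sum_{|k|>N}d(k)e(-k\lambda).
$$
The first sum is $o(N^{2H-1})$ uniformly in $\lambda$. As $H<\frac34$, the second has squared $L^2$ norm $o(N^{4H-3})$. For any $\eta>0$, its modulus therefore exceeds $\eta N^{2H-1}$ only on a set of measure $o(1/N)$. The claim follows because $s_H$ is of order $N^{2H-1}$ on $[1/N,2/N]$.
\end{proof}

\begin{thm}
\label{thm:negative}
Let $z$ be a model satisfying (A), (B) or (C). For every $m$, it has an $m$-twin $z'$ which is a Bernoulli shift and for which no subsequence of $T^{1-H}(\overline{z'}_T-\mu)$ converges in distribution to a normal law or to a constant.
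\end{thm}
\begin{proof}
We first construct the twin. For a power of two $N$, let $\theta_N=1/(8mN)$ and
$$
E_N=\left\{\lambda\in\left(\tfrac5{4N},\tfrac7{4N}\right):\ s(\lambda+l\theta_N)\ge c_0N^{2H-1}\text{ for all }|l|\le2m\right\}.
$$
By Lemma \ref{lma:room}, $E_N$ has measure at least $1/(4N)$ for all $N\ge N_0$, where we take $N_0\ge8$. For these $N$, let $V^N$ be independent processes given by Lemma \ref{lma:block} with marking probability $1/N$, $\theta=\theta_N$, and
$$
\varphi=c_0^{1/2}N^{H-1/2}\,\mathbf 1_{E_N\cup(-E_N)}.
$$
The spectral density $s^N$ of $V^N$ is at most $s$ and vanishes outside $\{1/N<|\lambda|<2/N\}$. Hence $s-\sum_Ns^N\ge0$. Let $V^0$ be an independent Gaussian moving average with this density, and put
$$
X'=V^0+\sum_NV^N,\qquad z'_t=f(X'_t).
$$
The process $X'$ is a Bernoulli shift with spectral density $s$ and Gaussian $m$-dimensional marginals. Thus $X'$ is an $m$-twin of $X$, and $z'$ is an $m$-twin of $z$.

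Given a large $T$, choose $N$ with $32T\le N<64T$, and set $\xi_T=T^{-H}\sum_{t=1}^TV^N_t$. Its variance is bounded, since $s^N\le s$. We show that it stays away from the normal laws. For $|t|\le2T$ and $\lambda\in E_N$ we have $|2\pi t\lambda|\le\pi/4$, so that $a(t)\ge cT^{H-3/2}$. With probability bounded away from zero, there is no mark in $[1,T]$ and there are marks in both $(-T,0]$ and $(T,2T]$. The block $J$ containing $[1,T]$ then satisfies
$$
M_J\ \ge\ \frac cT\sum_{t=1}^Tb(t\theta_N)b(t\theta_N)^\top
$$
in the order of symmetric matrices. The average on the right is a Riemann sum for $x^{-1}\int_0^xb(y)b(y)^\top\d y$, where $x=T\theta_N$ stays in a compact subset of $(0,\infty)$. This matrix is positive definite, because the coordinates of $b$ are linearly independent on every interval. Hence $\det M_J$ is bounded away from zero. All factors in \eqref{eq:product} are at least one, so for some $c_1>0$ and all large $T$,
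\begin{equation}
\label{eq:gap}
\E e^{i\xi_T}\ge(1+c_1)\,e^{-\Var(\xi_T)/2}.
\end{equation}
As $m\ge4$, we have $\E\xi_T^4=3(\Var\xi_T)^2$. The first two moments therefore converge along any subsequence that converges in distribution. By \eqref{eq:gap}, the limit is neither normal nor constant.

Next, let $U=X'-V^N$, which is independent of $V^N$. We claim that
\begin{equation}
\label{eq:split}
T^{1-H}(\overline{z'}_T-\mu)=\alpha_1\xi_T+\zeta_T+o(1)\quad\text{in }L^2,
\end{equation}
where $\zeta_T$ is a function of $U$. Under (B) and (C) this follows from \eqref{eq:reduction}. Under (A), put $R_t=z'_t-\E[z'_t\mid U_t]-\alpha_1V^N_t$. The values of $U$ and $V^N$ at any two times are jointly Gaussian, so the Hermite expansion gives
$$
r_R=\sum_{q\ge2}q!\alpha_q^2\,(r_X^q-r_U^q).
$$
By Parseval's identity, $\|r_U\|_2\le\|r_X\|_2$ and $\|r_X-r_U\|_2=\|s^N\|_2\to0$. Thus, for each $q\ge2$, the norm $\|r_X^q-r_U^q\|_1$ tends to zero and is at most $2\|r_X\|_2^2$. By dominated convergence, $\|r_R\|_1\to0$. Hence $\Var\sum_{t=1}^TR_t=o(T)$, which proves \eqref{eq:split}.

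Suppose that the left side of \eqref{eq:split} converges to a normal law or a constant along a subsequence. Along a further subsequence, $\xi_T$ and $\zeta_T$ converge to independent limits. By Cram\'er's decomposition theorem, the limit of $\xi_T$ is normal or constant. This is a contradiction.
\end{proof}

\begin{rem}
By tightness and the convergence of types theorem, no other centring and scaling of $\overline{z'}_T$ gives a non-degenerate normal limit either.
\end{rem}

\begin{exa}
If $X$ is white noise, we obtain an $m$-tuplewise independent Bernoulli shift with marginal $F$ that violates the central limit theorem. The theorem also covers all stationary invertible ARMA processes $X$, and fractional Gaussian noise with any $H\in(\frac12,1)$.
\end{exa}

\section{On determination by four-dimensional marginals}
\label{sec:positive}
In this section we show that the bound on $H$ in (B) is sharp. It is convenient to replace equality of fourth moments by an inequality, since the inequality survives weak limits.

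\begin{dfn}
Let $X^\sigma$ be the centred Gaussian process with spectral measure $\sigma$. We denote by $\cQ(\sigma)$ the class of centred strictly stationary processes $Y$ with spectral measure $\sigma$ such that $\E Q(Y)^2\le\E Q(X^\sigma)^2$ for every real quadratic form $Q$ in finitely many coordinates. We put
$$
\Delta(\sigma)=\sup_{Y\in\cQ(\sigma)}\left|\E e^{iY_0}-e^{-\sigma(\T)/2}\right|.
$$
\end{dfn}

The inequality holds, with equality, if the fourth cumulants of $Y$ vanish. By Fatou's lemma it extends to quadratic forms in finitely many elements of the closed linear span of $Y$. In particular, a real linear filter with transfer function $h\in L^2(\sigma)$ maps $\cQ(\sigma)$ into $\cQ(|h|^2\sigma)$.

\begin{lma}
\label{lma:delta}
\begin{enumerate}
\item[(i)] $\Delta$ is upper semicontinuous under weak convergence.
\item[(ii)] If $\tau\le\sigma$, then $\Delta(\sigma)\le\Delta(\tau)+2(\sigma(\T)-\tau(\T))^{1/2}$.
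\item[(iii)] If all processes in $\cQ(\sigma)$ are Gaussian and $\tau\le C\sigma$, then $\Delta(\tau)=0$.
\end{enumerate}
\end{lma}
\begin{proof}
(i) Let $Y^n\in\cQ(\sigma_n)$ and $\sigma_n\to\sigma$. The laws of $Y^n$ are tight and have bounded fourth moments. Every weak limit is thus centred with spectral measure $\sigma$, and it lies in $\cQ(\sigma)$ by Fatou's lemma.

(ii) The filter $h=(\d\tau/\d\sigma)^{1/2}$ maps $Y\in\cQ(\sigma)$ to some $Y'\in\cQ(\tau)$, and $\E(Y_0-Y_0')^2=\int(1-h)^2\d\sigma\le\sigma(\T)-\tau(\T)$.

(iii) Add to $Y\in\cQ(\tau)$ an independent copy of $X^{C\sigma-\tau}$. Expanding $Q^2$ shows that the sum lies in $\cQ(C\sigma)$, so it is Gaussian. Dividing characteristic functions, we see that $Y$ is Gaussian.
\end{proof}

We now set up a random spectral density for which $\Delta$ is small. Let $D\ge4$ and $L_1\le\dots\le L_N$ be powers of two such that
\begin{equation}
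\label{eq:scales}
L_1\ge D^2,\qquad\sum_{j=1}^Na_j^2=1,\qquad\text{where }a_j^2=D/L_j.
\end{equation}
Put $L=DL_N$. Let $\lambda_1,\dots,\lambda_N$ be independent and uniform on $\T$, and let $\omega_j(x)=(1+L_j^2|x-\lambda_j|^2)^{-1}$. We call $j$ \emph{isolated} if
$$
\sum_{l\ne j}\omega_l(\lambda_j)+\sum_l\omega_l(-\lambda_j)<\frac12.
$$
The terms with index $l$ have mean at most $\pi/L_l$. By Markov's inequality,
\begin{equation}
\label{eq:isolated}
\Prob(j\text{ is not isolated})\le4\pi/D.
\end{equation}

An \emph{envelope} is a family $c=(c_j)$ of functions $c_j:\Z\to\mathbb C$ such that $c_j$ is affine between consecutive multiples of $L_j$, vanishes outside $(0,L)$, and is identically zero if $j$ is not isolated. The numbers $c_j(nL_j)$ are its \emph{node values}. We call $c$ \emph{$A$-bounded} if $|c_j|\le Aa_j$ for all $j$. Put
$$
P_c(t)=\sqrt2\re\sum_jc_j(t)e(\lambda_jt),\qquad S_c(t)=\sum_j|c_j(t)|^2,
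$$
$$
\Psi(c)=\frac1L\sum_{0\le t<L}e^{iP_c(t)+S_c(t)/2},\qquad\|c\|^2=\frac1L\sum_jL_j\sum_n|c_j(nL_j)|^2.
$$

\begin{lma}
\label{lma:bessel}
Every envelope satisfies $L^{-1}\sum_t(P_c(t)^2+S_c(t))\le C\|c\|^2$, where $C$ is absolute. Consequently, $|\Psi(c)-\Psi(c')|\le C_A\|c-c'\|$ for $A$-bounded envelopes $c$ and $c'$.
\end{lma}
\begin{proof}
Given $x\in\T$, choose an isolated $j$ with $\lambda_j$ nearest to $x$. For any other isolated $l$ we have $|\lambda_j-\lambda_l|\le2|x-\lambda_l|$, and so $\omega_l(x)\le4\omega_l(\lambda_j)$. Hence the sum of $\omega_l(x)$ over isolated $l$ is at most $3$. Let $\hat c_j(x)=\sum_tc_j(t)e(-tx)$. By Parseval's identity and the Cauchy--Schwarz inequality with weights $\omega_j$,
\begin{align*}
\sum_t\Big|\sum_jc_j(t)e(\lambda_jt)\Big|^2&\le3\sum_j\int|\hat c_j(x)|^2(1+L_j^2|x|^2)\,\d x\\
&\le3\sum_j\sum_t\left(|c_j(t)|^2+L_j^2|c_j(t+1)-c_j(t)|^2\right).
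\end{align*}
As $c_j$ is piecewise affine, the last sum is at most $CL\|c\|^2$. This proves the first claim. The second follows by applying it to $c-c'$, since $S_c,S_{c'}\le A^2$ and $|S_c-S_{c'}|\le2AS_{c-c'}^{1/2}$.
\end{proof}

The next proposition is the main step. The envelope may depend on all the frequencies, and the ratio $L_N/L_1$ is unrestricted.

\begin{pro}
\label{pro:entropy}
For every $A\ge1$,
$$
\E\sup_{c\ A\text{-bounded}}|\Psi(c)-1|\to0\quad\text{as }D\to\infty,
$$
uniformly over the sequences $(L_j)$ satisfying \eqref{eq:scales}.
\end{pro}
\begin{proof}
Fix $\eta\in(0,1)$ and a finite $\eta$-net $\mathcal C\ni0$ in the complex disc of radius $A$. Rounding the node values of each $c_j$ to $a_j\mathcal C$ moves $c$ by at most $\eta$ in norm. By Lemma \ref{lma:bessel}, we may restrict the supremum to such envelopes at the cost of $C_A\eta$. There are finitely many of them. Let $c$ be the first maximiser in a fixed enumeration, so that $c$ is a measurable function of $\lambda_1,\dots,\lambda_N$.

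We prune $c$ to an envelope $c'$, one index at a time. Write $g_0=1$ and
$$
g_j(t)=\exp\sum_{l\le j}\left(i\sqrt2\re\big(c'_l(t)e(\lambda_lt)\big)+\tfrac12|c'_l(t)|^2\right),
$$
so that $|g_j|\le e^{A^2/2}$. A \emph{window of order $j$} is an interval $W=[nL_j,(n+1)L_j)\subset[0,L)$. Once $c'_1,\dots,c'_{j-1}$ are defined, we call the pair $(j,W)$ \emph{resonant} if
\begin{equation}
\label{eq:resonant}
\Big|\frac1{L_j}\sum_{t\in W}g_{j-1}(t)\,(t/L_j-n)^p\,e(q\lambda_jt)\Big|>\eta a_j
\end{equation}
for some $p\in\{0,1,2\}$ and $q\in\{\pm1,\pm2\}$. We obtain $c'_j$ from $c_j$ by setting the node values at both ends of each resonant window to zero.

Taylor's formula gives
$$
\frac{g_j(t)}{g_{j-1}(t)}=1+i\sqrt2\re\big(c'_j(t)e(\lambda_jt)\big)-\frac12\re\big(c'_j(t)^2e(2\lambda_jt)\big)+O_A(a_j^3).
$$
On a resonant window, $g_j=g_{j-1}$. On any other window of order $j$, the function $c'_j$ is affine in $t/L_j-n$ with coefficients $O_A(a_j)$. The average of $g_j-g_{j-1}$ over such a window is therefore $O_A(\eta a_j^2+a_j^3)$. Summing over $j$ and using $a_j^2\le1/D$, we get
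\begin{equation}
\label{eq:lindeberg}
|\Psi(c')-1|\le C_A(\eta+D^{-1/2}).
\end{equation}

It remains to show that few pairs are resonant. For an interval $W$, let $Z_{j,W}$ be the restriction of $(c'_1,\dots,c'_j)$ to $W$. This random variable takes finitely many values. Write $\lambda_{<j}=(\lambda_1,\dots,\lambda_{j-1})$, and similarly $\lambda_{\le j}$. Put $h_0=0$ and
$$
h_j=\sum_{W\text{ of order }j}\Ent(Z_{j,W}\mid\lambda_{\le j}),\qquad I_{j,W}=I(Z_{j-1,W};\lambda_j\mid\lambda_{<j}).
$$
On a window of order $j$, the function $c'_j$ is determined by two node values in $a_j\mathcal C$. Hence
\begin{align*}
\Ent(Z_{j,W}\mid\lambda_{\le j})&\le\Ent(Z_{j-1,W}\mid\lambda_{\le j})+2\log|\mathcal C|\\
&=\Ent(Z_{j-1,W}\mid\lambda_{<j})-I_{j,W}+2\log|\mathcal C|.
\end{align*}
Each window of order $j\ge2$ is a disjoint union of windows of order $j-1$. By subadditivity of entropy,
$$
h_j\le h_{j-1}+\sum_{W\text{ of order }j}\left(2\log|\mathcal C|-I_{j,W}\right).
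$$
There are $\sum_jL/L_j=L/D$ pairs $(j,W)$ in all. Since $h_N\ge0$, the average of $I_{j,W}$ over these pairs is at most $2\log|\mathcal C|$.

The function $g_{j-1}$ on $W$ is determined by $\zeta=(Z_{j-1,W},\lambda_{<j})$. As $\lambda_j$ is independent of $\lambda_{<j}$, we have $I(\zeta;\lambda_j)=I_{j,W}$. If $\lambda_j$ were independent of $\zeta$, each of the twelve averages in \eqref{eq:resonant} would have second moment at most $e^{A^2}/L_j$, by Parseval's identity. The probability of resonance would then be at most $\delta=12e^{A^2}/(\eta^2D)$. By \eqref{eq:fano}, for large $D$ the expected proportion of resonant pairs is at most
$$
\rho=\frac{2\log|\mathcal C|+\log2}{\log(1/\delta)}.
$$
Each resonant pair contributes at most $2A^2a_j^2L_j/L=2A^2D/L$ to $\|c-c'\|^2$. Thus $\E\|c-c'\|^2\le2A^2\rho$. By Lemma \ref{lma:bessel} and \eqref{eq:lindeberg}, the expectation in the proposition is at most $C_A(\eta+D^{-1/2}+\rho^{1/2})$. We let $D\to\infty$ and then $\eta\to0$.
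\end{proof}

\begin{pro}
\label{pro:mask}
For all $B\ge1$ and $\eta>0$, there is an even step function $w\ge0$ on $\T$ such that its support has measure less than $\eta$, $\|w-1\|_*<\eta$, and $\Delta(s)<\eta$ for every spectral density $s\le Bw$.
\end{pro}
\begin{proof}
Let $J_j$ be the arc of length $1/(DL_j)$ centred at $\lambda_j$, and set
$$
w=\frac{D^2}2\sum_j\left(\mathbf 1_{J_j}+\mathbf 1_{-J_j}\right).
$$
By \eqref{eq:scales}, $\int w=1$ and the support has measure at most $2/D^2$.

\emph{Step 1: the bound on $\Delta$.} We fix the frequencies for now. If $J_j$ meets $\pm J_l$ and $L_l\le L_j$, then $\omega_l(\pm\lambda_j)\ge\frac12$. Hence the arcs $\pm J_j$ with isolated $j$ are pairwise disjoint. Let $E$ be the union of the other arcs, and let $\beta$ be the sum of $a_j^2$ over non-isolated $j$. Then $\int_Ew\le\beta+D^2|E|/2\le2\beta$. By Lemma \ref{lma:delta}(ii), we may assume that $s=0$ on $E$, at the cost of $2(2B\beta)^{1/2}$. Then $s\le BD^2/2$.

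Let $Y\in\cQ(s)$ have the spectral representation $Y_t=\int e(t\lambda)\,\mathcal Z(\d\lambda)$, and put $v=\E Y_0^2\le B$. For isolated $j$, define
$$
\gamma_j(t)=\sqrt2\int_{J_j}e(t(\lambda-\lambda_j))\,\mathcal Z(\d\lambda),
$$
and let $\gamma_j=0$ otherwise. Then
$$
Y_t=\sqrt2\re\sum_j\gamma_j(t)e(\lambda_jt),\qquad\sum_j\E|\gamma_j(t)|^2=v,\qquad\E|\gamma_j(t)|^2\le Ba_j^2.
$$
For Gaussian $Y$, the $\gamma_j$ are independent circular complex Gaussian processes. By the definition of $\cQ(s)$ we therefore have, for arbitrary times $t_j$,
\begin{equation}
\label{eq:flat}
\E|\gamma_j(t_j)|^4\le2B^2a_j^4,\qquad\Var\sum_j|\gamma_j(t_j)|^2\le B^2/D.
\end{equation}

Let $\tilde c$ be the envelope with node values $\gamma_j(nL_j)$ for $0<nL_j<L$. Let $c$ be the $A$-bounded envelope obtained by setting node values of modulus above $Aa_j$ to zero. The first bound in \eqref{eq:flat} gives $\E\|\tilde c-c\|^2\le2B^2/A^2$.

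Write $\overline\E$ for expectation combined with the average over $L_N\le t<L-L_N$. For such $t$, the difference $\gamma_j(t)-\tilde c_j(t)$ is a spectral integral over $J_j$ with integrand bounded by $\sqrt2\pi/D$. These differences are orthogonal for different $j$, and so
$$
\overline\E|Y_t-P_{\tilde c}(t)|^2+\overline\E\sum_j|\gamma_j(t)-\tilde c_j(t)|^2\le CB/D^2.
$$
Combining this with \eqref{eq:flat} and with Lemma \ref{lma:bessel} for $\tilde c-c$, we obtain
$$
\overline\E|P_c(t)-Y_t|+\overline\E|S_c(t)-v|\le C_B(A^{-1}+D^{-1/2}).
$$
By convexity, $S_c(t)$ is at most a convex combination of sums $\sum_j|\gamma_j(t_j)|^2$, where $t_j$ is one of the two multiples of $L_j$ adjacent to $t$. Hence \eqref{eq:flat} also gives $\Prob(S_c(t)>v+1)\le B^2/D$. On this event, and at the omitted times, we use the bound $S_c\le A^2$. It follows that
$$
\left|\E\Psi(c)-e^{v/2}\E e^{iY_0}\right|\le C_B(A^{-1}+D^{-1/2})+C_{A,B}/D.
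$$
Thus, simultaneously for all $s\le Bw$,
$$
\Delta(s)\le2(2B\beta)^{1/2}+\sup_{c\ A\text{-bounded}}|\Psi(c)-1|+C_B(A^{-1}+D^{-1/2})+C_{A,B}/D.
$$
Now let the frequencies be random. Choose $A$ large, and then $D$ large with $2/D^2<\eta$. By \eqref{eq:isolated}, Proposition \ref{pro:entropy} and Markov's inequality, the right side is less than $\eta$ with probability at least $\frac34$, for every sequence $(L_j)$ satisfying \eqref{eq:scales}.

\emph{Step 2: the choice of scales.} Keep $D$ fixed and let $\kappa>0$. Starting from $2^n=D^2$, list the value $2^n$ exactly $\lfloor\kappa2^n/n\rfloor$ times, for successive $n$. Stop the list as soon as $\sum_jD/L_j$ reaches one. This happens because the harmonic series diverges. The sum then equals one, since both one and each partial sum are multiples of the next term. So \eqref{eq:scales} holds.

For $k\ne0$ we have $\hat w(k)=\sum_jd_{j,k}\cos(2\pi k\lambda_j)$, with deterministic $|d_{j,k}|\le D^2\min(L_j^{-1},|k|^{-1})$. Hence
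$$
\sum_jd_{j,k}^2\le\kappa D^4\sum_{n\ge1}\frac{2^n}n\min(4^{-n},k^{-2})\le\frac{C\kappa D^4}{|k|\log(2|k|)}.
$$
By Hoeffding's inequality, $(1+|k|)^{1/2}|\hat w(k)|$ exceeds $\eta/2$ with probability at most $2(2|k|)^{-\eta^2/(C\kappa D^4)}$. For small $\kappa$ these probabilities sum to less than $\frac14$. Some realisation of $w$ therefore has all the required properties.
\end{proof}

We can now prove the fourth moment theorem.

\begin{thm}
\label{thm:fourth}
Let $s_0$ be a spectral density that is continuous outside a finite set, and let $\epsilon>0$. There is a singular spectral measure $\sigma$ with
$$
\|\sigma-s_0\|_*<\epsilon,\qquad\hat\sigma(k)-\hat s_0(k)=o(|k|^{-1/2}),
$$
such that all processes in $\cQ(\sigma)$ are Gaussian. In particular, every strictly stationary process with finite fourth moments, autocovariance $\hat\sigma$ and vanishing fourth cumulants is Gaussian.
\end{thm}
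\begin{proof}
Let $\mathcal D$ be the set of spectral densities $s$ that are continuous outside a finite set and satisfy $\hat s(k)-\hat s_0(k)=o(|k|^{-1/2})$. Let $\mathcal M$ be its closure among spectral measures in the distance $\|\sigma-\sigma'\|_*$. By Herglotz's theorem, $\mathcal M$ is complete. Its elements satisfy the same $o(|k|^{-1/2})$ condition, and convergence in $\mathcal M$ implies weak convergence.

Let $u(\lambda)=\sum_tu_te(t\lambda)$ be a trigonometric polynomial with rational coefficients, and let $\eta>0$ be rational. Let $\mathcal U(u,\eta)$ be the set of $\sigma\in\mathcal M$ such that $\Delta(|u|^2\sigma)<\eta$ and $\sigma(\T\setminus O)<\eta$ for some open set $O$ of measure less than $\eta$. This set is open, by Lemma \ref{lma:delta}(i) and the portmanteau theorem.

To see that it is dense, take $s\in\mathcal D$. There is a smooth even $g$ with $0\le g\le s$ for which $\int(s-g)$ is as small as we wish. Apply Proposition \ref{pro:mask} with $B=1+\sup|u|^2g$ and a small $\eta'$, and put $s'=s-g+gw$. The function $g(w-1)$ is piecewise smooth, so $s'\in\mathcal D$. Moreover, $\|s'-s\|_*\le C_g\eta'$, and Lemma \ref{lma:delta}(ii) gives
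$$
\Delta(|u|^2s')\le\eta'+2\sup|u|\,\Big(\int(s-g)\Big)^{1/2}.
$$
The mass of $s'$ outside the support of $w$ is at most $\int(s-g)$. Choosing first $g$ and then $\eta'$, we find $s'\in\mathcal U(u,\eta)$ arbitrarily close to $s$.

By Baire's theorem, some $\sigma$ within distance $\epsilon$ of $s_0$ lies in all the sets $\mathcal U(u,\eta)$. Such a measure is singular. If $Y\in\cQ(\sigma)$, then $\Delta(|u|^2\sigma)=0$ shows that $\E\exp(i\sum_tu_tY_t)$ has its Gaussian value for all rational $(u_t)$. By continuity, $Y$ is Gaussian.
\end{proof}

\begin{rem}
The exponent $\frac12$ cannot be replaced by any $\beta>\frac12$. Indeed, take $s_0=s_H$ with $\frac12<H<\frac34$ and $2-2H<\beta$. Every autocovariance $\hat s_0(k)+O(|k|^{-\beta})$ then falls under (B) after normalisation, and Theorem \ref{thm:negative} with $F=\Phi$ gives a non-Gaussian $4$-twin.
\end{rem}

\begin{exa}
Moments of order three do not suffice. Let $\sigma(\T)=1$, let $\Lambda$ have law $\sigma$, and let $U$ be independent and uniform on $\T$. The bounded process $\sqrt2\cos2\pi(\Lambda t+U)$ is strictly stationary, has spectral measure $\sigma$, and has vanishing odd moments.
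\end{exa}

We next return to subordinated models. If $F$ is continuous, the latent process is recovered as $\Phi^{-1}(F(z_t))$. If $F$ has atoms, we recover it by linear filtering. This is possible because $f$ is monotone and has Hermite rank one.

\begin{thm}
\label{thm:law}
Let $F$ be non-degenerate with finite variance, and let $\frac34\le H<1$. There is a long-range dependent model $z$ with marginal $F$ and parameter $H$ such that every $4$-twin of $z$ has the same law as $z$.
\end{thm}
\begin{proof}
Apply Theorem \ref{thm:fourth} to the density \eqref{eq:farima}, normalise $\sigma$ to have mass one, and let $X=X^\sigma$. Since $2H-2\ge-\frac12$, the model $z=f(X)$ is long-range dependent with parameter $H$. The measure $\sigma$ is the sum of a density and a signed measure $\nu$ with $\hat\nu^2\in\ell^2$. Hence $\sigma^{*q}$ is absolutely continuous for every $q\ge2$. Let $K$ be a symmetric Lebesgue null set carrying $\sigma$.

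Let $z'$ be a $4$-twin. Put $\psi(x)=\arctan x-\E\arctan z_0$ and $g=\psi\circ f$, and let $y=\psi(z)=g(X)$ and $y'=\psi(z')$. The function $g$ is bounded, non-decreasing and not constant, so $\beta=\E[g(X_0)X_0]>0$. The common spectral measure $\sigma_y$ of $y$ and $y'$ is $\beta^2\sigma$ plus an absolutely continuous measure. Choose finitely supported real filters $h_n$ whose transfer functions tend to $\beta^{-1}\mathbf 1_K$ in $L^2(\sigma_y+\d\lambda)$. Then $\|h_n\|_{\ell^2}\to0$, and at each time
$$
h_n*y\to X,\qquad h_n*y'\to X'\quad\text{in }L^2.
$$
Here $X'$ has spectral measure $\sigma$ and is jointly strictly stationary with $z'$.

We show that the first convergence holds in $L^4$. Fix an integer $q$ with $q(2-2H)\ge4$. Write $g=g_1+g_2$, where $g_1$ consists of the Hermite terms of degree less than $q$. Then $h_n*g_1(X)\to X$ in $L^2$, and also in $L^4$, since these norms are equivalent on Gaussian polynomials of bounded degree \cite[Theorem 5.10]{janson-book}.

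For $g_2$, which has all moments, note first that the covariance matrices of $X$ at three or fewer distinct times have eigenvalues bounded away from zero. Indeed, each is non-singular because $\sigma$ has no atoms, and as $r_X\to0$, every limit of such matrices is block diagonal with blocks of the same kind. Let $t_1\le t_2\le t_3\le t_4$ and $d=\max(t_2-t_1,t_4-t_3)$, say $d=t_2-t_1$. The projection of $X_{t_1}$ on the span of the other three variables has norm $\rho\le C(1+d)^{2H-2}$. The conditional expectation of $g_2(X_{t_1})$ given these variables has $L^2$ norm at most $C\rho^q$. Therefore
$$
\Big|\E\prod_{l=1}^4g_2(X_{t_l})\Big|\le C(1+d)^{-4}\le C(1+t_2-t_1)^{-2}(1+t_4-t_3)^{-2}.
$$
Summing gives $\E(h_n*g_2(X))_0^4\le C\|h_n\|_{\ell^2}^4\to0$, as required.

Since $y'$ is a $4$-twin of $y$, the sequence $h_n*y'$ is also Cauchy in $L^4$, and $X'$ has the same moments as $X$ up to order four. By Theorem \ref{thm:fourth}, $X'$ has the law of $X$. Finally,
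$$
\E[y'_0X'_0]=\lim_n\E[y'_0(h_n*y')_0]=\lim_n\E[y_0(h_n*y)_0]=\E[g(X_0)X_0].
$$
Lemma \ref{lma:frechet} gives $y'_0=g(X'_0)$ almost surely. As $\psi$ is injective, stationarity yields $z'_t=f(X'_t)$ for all $t$.
\end{proof}

If only the central limit theorem is to be forced, the latent process can be purely non-deterministic.

\begin{thm}
\label{thm:clt}
Let $F$ be continuous with finite variance, and let $\frac34\le H<1$. There is a long-range dependent model $z=f(X)$ with marginal $F$ and parameter $H$ such that:
\begin{enumerate}
\item $X$ has a spectral density that is bounded away from zero and smooth on $\T\setminus\{0\}$;
\item for some $v>0$, every $4$-twin $z'$ of $z$ satisfies $T^{1-H}(\overline{z'}_T-\mu)\xrightarrow{d}N(0,v)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\sigma$ be given by Theorem \ref{thm:fourth} with $s_0=s_H$. Take a smooth even partition of unity $(\psi_n)_{n\ge1}$ on $\T\setminus\{0\}$, with $\psi_n$ supported in $\{2^{-n-1}\le|\lambda|\le2^{-n+1}\}$. Put $\sigma_n=\psi_n\sigma$. Since $\psi_ns_H$ is smooth, $\hat\sigma_n(k)=o(|k|^{-1/2})$. Let $\tau_n$ be the convolution of $\sigma_n$ with a smooth even probability density supported in $[-\epsilon_n,\epsilon_n]$. Then $\|\tau_n-\sigma_n\|_*\to0$ as $\epsilon_n\to0$.

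Let $K_T(\lambda)=T^{-2H}|\sum_{t=1}^Te(t\lambda)|^2$. Choose $n(T)$ with $T^2\sum_{n>n(T)}\sigma_n(\T)\le1/T$, and put $\mathcal N_T=\{n\le n(T):2^n\ge\sqrt T\}$. Let $u_1,u_2,\dots$ enumerate the rationals. By Lemma \ref{lma:delta}(iii) and (i),
\begin{equation}
\label{eq:smooth}
\Delta\Big(u_l^2K_T\sum_{n\in\mathcal N_T}\tau_n\Big)<\frac1T,\qquad l=1,\dots,T,
\end{equation}
provided that the finitely many $\epsilon_n$ with $n\in\mathcal N_T$ are small enough. Each $n$ belongs to only finitely many $\mathcal N_T$. We can therefore choose $\epsilon_n\le2^{-n-2}$ so that \eqref{eq:smooth} holds for all $T$ and $\|\tau_n-\sigma_n\|_*\le2^{-n}$ for all $n$.

The density $\tau=1+\sum_n\tau_n$ is smooth outside the origin, and $\hat\tau(k)-\hat s_H(k)=o(|k|^{-1/2})$. Let $X$ be the standardised version of $X^\tau$. The model $f(X)$ is then long-range dependent with parameter $H$, and $\int K_T\tau$ tends to a positive limit. The constant $1$ and the terms with $2^n<\sqrt T$ contribute $O(T^{1-2H})$ to this integral. The terms with $n>n(T)$ contribute at most $1/T$. By \eqref{eq:smooth} and Lemma \ref{lma:delta}(ii), $\Delta(u^2K_T\tau)\to0$ for every rational $u$. Together with tightness, this shows that $T^{1-H}\overline Y_T$ has the same non-degenerate normal limit for all $Y\in\cQ(\tau)$.

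If $z'$ is a $4$-twin of $z$, then $X'=\Phi^{-1}(F(z'))$ is a $4$-twin of $X$, and $z'=f(X')$. A fixed multiple of $X'$ lies in $\cQ(\tau)$, and the claim follows from \eqref{eq:reduction}.
\end{proof}

\section{Discussion}
\label{sec:disc}
Fix a non-degenerate $F$ with finite variance and a parameter $H\in(\frac12,1)$. By Theorems \ref{thm:negative} and \ref{thm:law}, the following statements about long-range dependent models with marginal $F$ and parameter $H$ are equivalent.
\begin{enumerate}
\item $H\ge\frac34$.
\item For some model and some $m$, all mixing $m$-twins have an asymptotically normal sample mean.
\item Some model is the only strictly stationary process with its four-dimensional marginals.
\end{enumerate}
For a model as in the last statement, every limit theorem passes to any strictly stationary series with the same four-dimensional marginals. This includes limit theorems for the sample autocovariances and for the empirical process.

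The two sides of the threshold are not symmetric. Below it, the negative result holds for every model. At and above it, the positive results hold for models obtained by a category argument, and case (C) of Theorem \ref{thm:negative} shows that they fail for the usual fractional models. We have not determined whether marginals of dimension two or three would suffice at $H=\frac34$. Short memory with $\sum_kr_X(k)=0$ is not covered either.

For the modeling approach of \cite{vi}, the conclusion is that under (A), (B) or (C) the limit theorems rest on Gaussian subordination as a structural assumption. The twins of Section \ref{sec:negative} share with the model the marginal distribution, all autocovariances, all joint laws at $m$ times, and all spectra up to order $m$ that exist. No comparison of these quantities can therefore justify a normal confidence interval for the mean, even when the series is known to be mixing.

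\end{document}
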